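\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\ent}{\mathsf{ent}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\PI}[1]{\mathsf{PI}(#1)}
\newcommand{\LSI}[1]{\mathsf{LSI}(#1)}
\newcommand{\PhiSI}[1]{\Phi\mathsf{SI}(#1)}
\newcommand{\Exc}{\ensuremath{\mathsf{Exc}}}
\newcommand{\ExcPhi}{\ensuremath{\mathsf{Exc}_{\Phi}}}
\newcommand{\Var}{\ensuremath{\mathsf{Var}}}
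\newcommand{\MGF}{\ensuremath{\mathsf{MGF}}}

\title{\bf A short proof of the two-scale criteria for Poincar\'e and log-Sobolev inequalities, with a correction for $\Phi$-entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two-scale theorems of \citet{Sri} transfer functional inequalities from a mixing distribution $\rho$ and components $\{P_y\}$ to their joint distribution and their mixture.
We derive both transfers, with the same sharp constants, from one pointwise bound on the gradient of a conditional mean.
The proof takes half a page, rests on the inequalities of Cauchy--Schwarz and Jensen, and has no parameter to optimise.
It covers the Poincar\'e and log-Sobolev statements under the variance and moment generating function criteria in full.
The remaining statement, a $\Phi$-Sobolev inequality under an exchange criterion, turns out to hold if and only if $\Phi$ is quadratic: our proof covers this case, and we give a counterexample for every other admissible $\Phi$.
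Once a weight is inserted in that criterion, the same proof works for all admissible $\Phi$.
\end{abstract}

\section{Introduction}

A sampling algorithm based on a Markov chain repeats one operation: given a state $Y\sim\rho$, it draws the next state $X$ from a distribution $P_Y$.
Averages computed from its output concentrate well when the law of that output satisfies a Poincar\'e or log-Sobolev inequality.
It is therefore useful to know what one transition does to such an inequality.
Supposing that $\rho$ and all the $P_y$ satisfy it, there are two questions.
\begin{itemize}
\item[\textbf{Q1}] With what constant does it hold for the law $\nu$ of the pair $(X,Y)$?
\item[\textbf{Q2}] With what constant does it hold for the law $\mu$ of $X$?
\end{itemize}
Any answer needs a hypothesis on how fast $P_y$ varies with $y$.
Such hypotheses are known as two-scale criteria.

\subsection{Earlier work on two-scale criteria}

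\citet[Thm.~5.1]{BB} prove log-Sobolev inequalities for joint laws when the score $\nabla_y\log p_y$ is sub-Gaussian and the initial and conditional laws share one constant.
\citet{OR}, \citet{GOVW} and \citet{Lel} bound mixed second derivatives of the potential instead, and reach constants of the form that appears below.
Theorems~3.1 and~3.2 of \citet{Sri} address \textbf{Q1} and \textbf{Q2} respectively.
Each has three parts: (1) a $\Phi$-Sobolev inequality under an exchange criterion, (2) a Poincar\'e inequality under a variance bound on the score, and (3) a log-Sobolev inequality under a sub-Gaussian bound on the score.
More recently, \citet[Lem.~2]{KSTZ} specialise this framework to mixtures of exponential families, and \citet[Thm.~2 and Rem.~6]{AP} use the variance bound to transfer Poincar\'e inequalities from diffusions to Markov chains.

\subsection{Our contributions}

\paragraph{A shorter proof.}
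The argument of \citet{Sri} passes through the variational formula for $\Phi$-entropies and the Legendre conjugate of $\Phi$.
It optimises a scale parameter in each of parts 2 and 3, splits the entropy into three integrals by Young's inequality, optimises the parameter of that splitting, and is then repeated for the mixture.
The proof in Section~\ref{sec:prf-main} needs none of these steps.
It bounds the entropy by the integral of a single quadratic form in two variables.
The largest eigenvalue of the form answers \textbf{Q1}, and its first diagonal entry answers \textbf{Q2}.

The ingredients that remain are classical.
Conditioning on $Y$ and differentiating the conditional mean is the usual two-scale strategy.
The Cauchy--Schwarz step for the variance is the Cram\'er--Rao argument, used in the same way by \citet{AP}.
The Jensen step for the entropy is the standard proof of the entropy inequality behind \citet{BG}, carried out at one explicit tilt.
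Inequality \eqref{eq:cs} is the convexity property used by \citet{Cha} and \citet{Sri}.
The simplification consists in showing that these suffice, once they are combined at fixed $y$, before squaring or integrating.

\paragraph{A correction.}
Part 1 of the two theorems cannot be proved as printed, because it is false.
For $\Phi(t)=t\log t$, a Gaussian kernel meets all its hypotheses while $\nu$ satisfies no log-Sobolev inequality (Proposition~\ref{prop:counter}).
In fact part 1 of both theorems fails for every non-quadratic $\Phi$ that it allows (Theorem~\ref{thm:exact}).
Our proof thus gives parts 2 and 3 unchanged, part 1 unchanged for every $\Phi$ for which it is true, and a corrected part 1 for all the others.
The counterexamples play no role in that proof.

\section{Background}

\paragraph{Notation}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\E_\pi$ for expectation under $\pi$.
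The gradients of $\psi(x,y)$ in $x$ and in $y$ are $\nabla_1\psi$ and $\nabla_2\psi$.

\subsection{Functional inequalities}

A twice differentiable function $\Phi$ on an open interval $\calS$ is \emph{admissible} if $\Phi''>0$ and $1/\Phi''$ is concave; in particular $\Phi''$ is then continuous.
It is \emph{quadratic} if $\Phi''$ is constant.
A \emph{test function} is a Lipschitz function with values in a compact subinterval of $\calS$.
For a test function $f$ and a probability measure $\pi$ with a density, set
\[
\J_\pi[f]=\E_\pi[\Phi(f)]-\Phi(\E_\pi[f]),\qquad
\En_\pi[f]=\E_\pi\big[\Phi''(f)\,\|\nabla f\|^2\big].
\]

\begin{definition}[$\PhiSI{\gamma}$]
The measure $\pi$ satisfies $\PhiSI{\gamma}$ if $2\,\J_\pi[f]\le\gamma\,\En_\pi[f]$ for every test function $f$.
\end{definition}

For $\Phi(t)=t^2$ on $\R$, $\J_\pi$ is the variance, and this is the Poincar\'e inequality $\PI{\gamma}$: $\var_\pi[g]\le\gamma\,\E_\pi[\|\nabla g\|^2]$ for $g\in C_c^\infty$.
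For $\Phi(t)=t\log t$ on $(0,\infty)$, $\J_\pi$ is the entropy, and this is the log-Sobolev inequality $\LSI{\gamma}$: $\ent_\pi[g^2]\le2\gamma\,\E_\pi[\|\nabla g\|^2]$ for $g\in C_c^\infty$.
Appendix~\ref{app} records the routine passage between these classes of functions, and the classical fact that $\N(m,\sigma^2\mathrm{I})$ satisfies $\PhiSI{\sigma^2}$.

For a bounded vector-valued $W$, Cauchy--Schwarz and then Jensen's inequality for $1/\Phi''$ give
\begin{equation}\label{eq:cs}
\|\E_\pi[W]\|^2\le\E_\pi\Big[\frac1{\Phi''(f)}\Big]\,\E_\pi\big[\Phi''(f)\|W\|^2\big]
\le\frac{\E_\pi\big[\Phi''(f)\|W\|^2\big]}{\Phi''(\E_\pi[f])}.
\end{equation}

\section{Two-scale criteria via a pointwise gradient bound}

\subsection{Problem setup}\label{sec:setup}

The setting is that of \citet[\S3.1]{Sri}.
The probability measures $\rho$ and $P_y$, $y\in\R^d$, have densities on $\R^d$, and the support of the density $p_y$ of $P_y$ does not depend on $y$.
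The joint distribution is $\nu(\rmd x,\rmd y)=P_y(\rmd x)\rho(\rmd y)$, and the mixture $\mu$ is its $x$-marginal.
Write $s_y(x)=\nabla_y\log p_y(x)$ for the score.
As in that work, $s_y$ is assumed $P_y$-integrable and differentiation under the integral sign is permitted, so that for smooth test functions $\psi$
\begin{equation}\label{eq:diff}
\nabla_y\,\E_{P_y}[\psi(\cdot,y)]=\E_{P_y}[\psi(\cdot,y)\,s_y]+\E_{P_y}[\nabla_2\psi(\cdot,y)].
\end{equation}
In particular $\E_{P_y}[s_y]=0$.

\subsection{Main results}

Each criterion below has a constant $\bar L>0$, and is required for all $y,u\in\R^d$ and all test functions $f$.
The first three are those of \citet{Sri}, and the fourth is a weighted form of the first.
\begin{align*}
\|\E_{P_y}[f s_y]\|^2&\le\bar L^2\,\E_{P_y}[\|\nabla f\|^2],\tag{\Exc}\\
\E_{P_y}[\langle u,s_y\rangle^2]&\le\bar L^2\|u\|^2,\tag{\Var}\\
\log\E_{P_y}[e^{\langle u,s_y\rangle}]&\le\bar L^2\|u\|^2/2,\tag{\MGF}\\
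\Phi''(\E_{P_y}[f])\,\|\E_{P_y}[f s_y]\|^2&\le\bar L^2\,\En_{P_y}[f].\tag{\ExcPhi}
\end{align*}

\subsubsection{Some remarks}

For quadratic $\Phi$, the criteria \ExcPhi{} and \Exc{} are identical.
For any admissible $\Phi$, \eqref{eq:cs} with $W=\|\nabla f\|$ shows that \ExcPhi{} follows from the $L^1$ estimate $\|\E_{P_y}[fs_y]\|\le\bar L\,\E_{P_y}[\|\nabla f\|]$, whereas \Exc{} is the weaker $L^2$ estimate.
This distinction is familiar from semigroup theory \citep{BGL}.
Under the duality of \citet{Kuw}, it is the distinction between Lipschitz continuity of $y\mapsto P_y$ in the Wasserstein distances $\mathsf W_\infty$ and $\mathsf W_2$.

\subsubsection{Main theorem}

The constants of \citet{Sri} are
\[
\zeta(\alpha,\beta,\ell)=\tfrac12\Big(\alpha+\beta+\alpha\ell^2+\sqrt{4\alpha^2\ell^2+(\beta-\alpha+\alpha\ell^2)^2}\Big),
\qquad \xi(\alpha,\beta,\ell)=\beta+\alpha\ell^2.
\]
They are the largest eigenvalue and the first diagonal entry of
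\begin{equation}\label{eq:matrix}
\Sigma=\begin{pmatrix}\beta+\alpha\ell^2&\alpha\ell\\ \alpha\ell&\alpha\end{pmatrix},
\quad\text{the matrix of the form}\quad Q(a,b)=\beta a^2+\alpha(\ell a+b)^2.
\end{equation}

\begin{theorem}\label{thm:main}
In the setup of Section~\ref{sec:setup}, let $\Phi$ be admissible, let $\rho$ satisfy $\PhiSI{\alpha}$, and let every $P_y$ satisfy $\PhiSI{\beta}$.
Suppose that we are in one of the following cases.
\begin{enumerate}
\item \ExcPhi{} holds with $\bar L$ (for quadratic $\Phi$, this is \Exc{}). Put $\ell=\bar L$.
\item $\Phi(t)=t^2$ on $\R$, and \Var{} holds with $\bar L$. Put $\ell=\bar L\sqrt\beta$.
\item $\Phi(t)=t\log t$ on $(0,\infty)$, and \MGF{} holds with $\bar L$. Put $\ell=\bar L\sqrt\beta$.
\end{enumerate}
Then $\nu$ satisfies $\PhiSI{\zeta(\alpha,\beta,\ell)}$ and $\mu$ satisfies $\PhiSI{\xi(\alpha,\beta,\ell)}$.
\end{theorem}

The proof is in Section~\ref{sec:prf-main}.

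\subsubsection{The weight in the exchange criterion cannot be dropped}

Part 1 of \citet[Thms.~3.1 and~3.2]{Sri} asserts case 1 with \Exc{} in place of \ExcPhi{} for all admissible $\Phi$.
To bound the term called $T_3'$, the proof there uses
$\E[\|\nabla f\|^2]\le\En[f]/\Phi''(\E[f])$.
Inequality \eqref{eq:cs} gives this only with $(\E[\|\nabla f\|])^2$ on the left, and the gap cannot be closed.

\begin{proposition}\label{prop:counter}
Let $d=1$, $\rho=\N(0,1)$ and $P_y=\N\big(0,(2-\sin y)^{-1}\big)$.
Then $\rho$ and all $P_y$ satisfy $\LSI{1}$ and \Exc{} holds with $\bar L=1/2$, but $\nu$ satisfies $\LSI{\gamma}$ for no finite $\gamma$.
\end{proposition}

\begin{theorem}\label{thm:exact}
Let $\Phi$ be admissible and not quadratic.
There exist, with $d=1$, a measure $\rho$ satisfying $\PhiSI{\alpha}$ and components satisfying $\PhiSI{\beta}$ and \Exc{} with $\bar L$, such that $\mu$ violates $\PhiSI{\xi(\alpha,\beta,\bar L)}$ and $\nu$ violates $\PhiSI{\zeta(\alpha,\beta,\bar L)}$.
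\end{theorem}

These are proved in Sections~\ref{sec:prf-counter} and~\ref{sec:prf-exact}.
A related phenomenon on finite spaces is the example of \citet{Mun}, in which positive Ollivier curvature does not control the modified log-Sobolev constant.

\subsubsection{A sufficient condition for the weighted criterion}

Case 1 can be checked on the score alone, whatever the choice of $\Phi$.

\begin{proposition}\label{prop:mgf}
Let $\Phi$ be admissible.
If every $P_y$ satisfies $\PhiSI{\beta}$ and \MGF{} holds with $\bar L$, then \ExcPhi{} holds with $\bar L\sqrt\beta$.
\end{proposition}

The proof is in Section~\ref{sec:prf-mgf}.

\subsection{Examples}\label{sec:examples}

Let $P_y=\N(T(y),\beta\,\mathrm I)$, where $T$ is $C^1$ and $\ell$-Lipschitz.
The score $s_y(x)=DT(y)^{\top}(x-T(y))/\beta$ is Gaussian, so \MGF{} and \Var{} hold with $\ell/\sqrt\beta$, and \ExcPhi{} holds with $\ell$ for every admissible $\Phi$.

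\paragraph{The unadjusted Langevin algorithm}
For a $C^2$ potential $V$ with bounded Hessian and a step size $h$, take $T(y)=y-h\nabla V(y)$, $\beta=2h$ and $\ell=\sup_y\|\mathrm I-h\nabla^2V(y)\|_{\mathrm{op}}$.

\paragraph{Sharpness}
Take $d=1$, $T(y)=\ell y$ and $\rho=\N(0,\alpha)$.
Then $\nu=\N(0,\Sigma)$ and $\mu=\N(0,\xi)$, whose best Poincar\'e constants are $\zeta$ and $\xi$.
Since $\PhiSI{\gamma}$ implies $\PI{\gamma}$ by expansion around a constant function, neither constant in Theorem~\ref{thm:main} can be lowered.

\section{Applications to MCMC}

Run the chain with transitions $\{P_y\}$ from a density satisfying $\PhiSI{\alpha_0}$.
In each case of Theorem~\ref{thm:main}, induction shows that the law after $n$ steps satisfies $\PhiSI{\alpha_n}$, where
\[
\alpha_n=\alpha_0\,\ell^{2n}+\beta\sum_{i=0}^{n-1}\ell^{2i}.
\]
These constants are bounded in $n$ when $\ell<1$.
They are the input to the concentration estimates in \citet[\S4.2]{Sri}, where they are derived from \Exc{}.
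By Theorem~\ref{thm:exact}, that hypothesis does not yield them when $\Phi$ is not quadratic, even for $n=1$.
Either \ExcPhi{} or \MGF{} does, so the recursion remains valid for the kernels of Section~\ref{sec:examples}.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:prf-main}

\begin{proof}
\textbf{In all three cases, \ExcPhi{} holds with $\ell$.}
In case 1 this is the hypothesis.
Otherwise fix $y$ and a test function $f$, take expectations under $P_y$, and put $v=\E[fs_y]$.
In case 2, $\E[s_y]=0$, Cauchy--Schwarz and \Var{} give
\begin{equation}\label{eq:var}
\|v\|^2=\E\big[(f-\E[f])\langle v,s_y\rangle\big]\le\bar L\,\|v\|\sqrt{\var[f]},
\end{equation}
so $\|v\|^2\le\bar L^2\,\var[f]\le\ell^2\,\E[\|\nabla f\|^2]$.
In case 3 we may assume $\E[f]=1$ by homogeneity.
Jensen's inequality for the probability measure $f\,\rmd P_y$, followed by \MGF{} at $u=v/\bar L^2$, gives
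\begin{equation}\label{eq:ent}
\frac{\|v\|^2}{\bar L^2}-\ent[f]=\E\Big[f\log\frac{e^{\langle u,s_y\rangle}}{f}\Big]
\le\log\E\big[e^{\langle u,s_y\rangle}\big]\le\frac{\|v\|^2}{2\bar L^2},
\end{equation}
so $\|v\|^2\le2\bar L^2\,\ent[f]\le\ell^2\,\En_{P_y}[f]$.

\medskip\noindent
\textbf{Both conclusions follow.}
For a smooth test function $\psi(x,y)$ put
\[
M(y)=\E_{P_y}[\psi],\qquad
a(y)=\E_{P_y}\big[\Phi''(\psi)\|\nabla_1\psi\|^2\big]^{1/2},\qquad
b(y)=\E_{P_y}\big[\Phi''(\psi)\|\nabla_2\psi\|^2\big]^{1/2}.
\]
Bound the first term of \eqref{eq:diff} by \ExcPhi{} and the second by \eqref{eq:cs}.
At every $y$ this gives
\[
\sqrt{\Phi''(M)}\;\|\nabla M\|\le\ell a+b.
\]
In particular $\nabla M$ is bounded, so $M$ is a test function.
Add and subtract $\E_\rho[\Phi(M)]$ in the definition of $\J_\nu[\psi]$, and apply the inequalities for $P_y$ and $\rho$:
\[
2\,\J_\nu[\psi]=\E_{y\sim\rho}\big[2\,\J_{P_y}[\psi(\cdot,y)]\big]+2\,\J_\rho[M]
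\le\E_\rho\big[\beta a^2+\alpha(\ell a+b)^2\big]=\E_\rho[Q(a,b)].
\]
Since $Q(a,b)\le\zeta\,(a^2+b^2)$ by \eqref{eq:matrix}, the right side is at most $\zeta\,\En_\nu[\psi]$.
If $\psi$ depends only on $x$, then $b=0$ and the same display reads $2\,\J_\mu[\psi]\le\xi\,\En_\mu[\psi]$.
\end{proof}

\subsection{Proofs of the complementary results}

\subsubsection{Proof of Proposition~\ref{prop:counter}}\label{sec:prf-counter}

\begin{proof}
Let $\tau(y)=2-\sin y\in[1,3]$.
The measures $\rho$ and $P_y$ are Gaussian with variance at most $1$, so they satisfy $\LSI1$.
For $Z\sim\N(0,1)$ and a smooth test function $f$,
\[
\E_{P_y}[fs_y]=\partial_y\,\E[f(\tau^{-1/2}Z)]=\frac{\cos y}{2\tau^{3/2}}\,\E[Zf'(\tau^{-1/2}Z)],
\]
and Cauchy--Schwarz gives \Exc{} with $\bar L=1/2$.

The density of $\nu$ is $e^{-V}$, where $V=\frac12y^2+\frac12\tau x^2-\frac12\log\tau+\log2\pi\ge\frac12y^2$, and
\[
\partial_xV=\tau x,\qquad \partial_yV=y-\frac{x^2}{2}\cos y+\frac{\cos y}{2\tau}.
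\]
Let $R\to\infty$ with $R^2/2\in2\pi\mathbb N$, and let $D$ be the disc with centre $(R,R^2/2)$ and radius $1/R$.
On $D$ we have $x^2=R^2+O(1)$ and $\cos y=1+O(R^{-2})$.
The two large terms of $\partial_yV$ therefore cancel, and $\|\nabla V\|=O(R)$ on $D$, while $V\ge R^4/8-R/2$ there.

Rescaling a fixed bump function gives $\chi\in C_c^\infty(D)$ with $\int\chi^2=1$ and $\int\|\nabla\chi\|^2=O(R^2)$.
Put $g=\chi e^{V/2}$, so that $\E_\nu[g^2]=1$.
Using $t\log t\ge-1$ on $D$, we get
\[
\E_\nu[\|\nabla g\|^2]=\int\big\|\nabla\chi+\tfrac12\chi\nabla V\big\|^2=O(R^2),\qquad
\ent_\nu[g^2]=\int\chi^2\,(V+\log\chi^2)\ge\frac{R^4}{8}-O(R).
\]
The ratio of the entropy to the energy is unbounded.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:exact}}\label{sec:prf-exact}

The components will consist of two wells joined by a bridge of small mass, so we first study two-point measures.
Let $\Psi$ be a primitive of $\sqrt{\Phi''}$, so that in one dimension $\En_\pi[f]=\E_\pi[((\Psi\circ f)')^2]$.
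For $q\in[0,1]$ and $z_0,z_1\in\calS$, define
\[
j_q(z_0,z_1)=(1-q)\Phi(z_0)+q\Phi(z_1)-\Phi\big((1-q)z_0+qz_1\big),\qquad
K(q)=\sup_{z_0\ne z_1}\frac{2\,j_q(z_0,z_1)}{(\Psi(z_1)-\Psi(z_0))^2}.
\]

\begin{lemma}\label{lem:K}
The function $K$ is finite and continuous on $[0,1]$, and $K(0)=K(1)=0$.
If $\Phi$ is not quadratic, then $K(q)>q(1-q)$ for some $q$.
\end{lemma}

\begin{proof}
Let $\phi(t)=\Phi''(z_0+t(z_1-z_0))$ and $G_q(t)=\min\{t(1-q),q(1-t)\}\le t(1-t)$.
By Taylor's formula, the ratio in the definition of $K(q)$ equals
\begin{equation}\label{eq:ratio}
2\int_0^1G_q\,\phi\;\Big/\;\Big(\int_0^1\sqrt\phi\Big)^2.
\end{equation}
This is unchanged when $\phi$ is multiplied by a positive constant, so normalise $\min_{[0,1]}\phi=1$.
Then the denominator is at least $1$, and concavity gives $1/\phi(t)\ge\min\{t,1-t\}\ge t(1-t)$.
Hence $K\le2$ and
\[
|K(q)-K(q')|\le2\int_0^1\frac{|G_q(t)-G_{q'}(t)|}{t(1-t)}\,\rmd t.
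\]
The integrand is at most $1$, so $K$ is continuous by dominated convergence.
It vanishes at the endpoints because $G_0=G_1=0$.

If $\Phi$ is not quadratic, choose $z_0,z_1$ for which $\phi$ is not constant.
The function $G_q(t)/(q(1-q))\le1$ tends to $1-t$ as $q\to0$ and to $t$ as $q\to1$, for $0<t<1$.
The two corresponding limits of \eqref{eq:ratio} divided by $q(1-q)$ have average $\int\phi/(\int\sqrt\phi)^2>1$, so one of them exceeds $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\textbf{Choosing the weights of the wells.}
By Lemma~\ref{lem:K}, there is $\lambda>1$ such that $A=\max_q\{K(q)-\lambda q(1-q)\}$ is positive, and the maximum is attained at some $q_0\in(0,1)$.
The parabola $k(q)=A+\lambda q(1-q)$ satisfies $k\ge K$ and $k(q_0)=K(q_0)$.

Let $Y\sim\rho=\N(0,1)$, so that $\alpha=1$.
Fix $r$ so large that $\kappa=\lambda\,\E[r^2\sin^2(Y/r)]>1$, and put $q(y)=q_0+\delta r\sin(y/r)$.
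Then
\[
|q'|\le\delta,\qquad \E[q(Y)]=q_0,\qquad \bar k:=\E[k(q(Y))]=K(q_0)-\kappa\delta^2,
\]
and $k_*:=\min_yk(q(y))=K(q_0)+O(\delta)$.
Thus $(1+\delta^2/k_*)\,\bar k=K(q_0)+(1-\kappa)\delta^2+O(\delta^3)$.
Fix $\delta>0$ so small that $q(\cdot)$ takes values in a compact subinterval of $(0,1)$ and $(1+\delta^2/k_*)\,\bar k<K(q_0)$.
By the definition of $K$, we can then fix $z_0\ne z_1$ with
\begin{equation}\label{eq:gap}
(1+\delta^2/k_*)\,\bar k\,\big(\Psi(z_1)-\Psi(z_0)\big)^2<2\,j_{q_0}(z_0,z_1).
\end{equation}

\medskip\noindent
\textbf{The components.}
Let $U_-,U,U_+$ be uniform on $[-1,0]$, $[0,1]$, $[1,2]$ respectively.
For small $\varepsilon>0$, writing $q=q(y)$ and $\eta=\varepsilon k(q(y))$, set
\[
P_y=(1-\eta)B_y+\eta U,\qquad B_y=(1-q)U_-+qU_+.
\]
These densities are supported on $[-1,2]$, bounded below there, and smooth in $y$ with bounded derivative, so Section~\ref{sec:setup} applies.
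The asymptotics below are for $\varepsilon\to0$ and are uniform in $y$.
Let $R_y=\int_{-1}^2\rmd x/p_y(x)=1/\eta+O(1)$, and let $\osc$ denote oscillation over $[-1,2]$.
By Cauchy--Schwarz,
\begin{equation}\label{eq:osc}
\osc(f)^2\le R_y\,\E_{P_y}[(f')^2],\qquad \osc(\Psi\circ f)^2\le R_y\,\En_{P_y}[f].
\end{equation}

\medskip\noindent
\textbf{The constant $\beta$.}
From the definitions of $\J$ and $j$,
\begin{align*}
\J_{P_y}[f]&=(1-\eta)\,\J_{B_y}[f]+\eta\,\J_U[f]+j_\eta\big(\E_{B_y}[f],\E_U[f]\big),\\
\J_{B_y}[f]&=(1-q)\,\J_{U_-}[f]+q\,\J_{U_+}[f]+j_q\big(\E_{U_-}[f],\E_{U_+}[f]\big).
\end{align*}
The three uniform measures satisfy $\PhiSI1$ (Appendix~\ref{app}), and the four means lie in $f([-1,2])$.
With \eqref{eq:osc} this gives
\[
2\,\J_{P_y}[f]\le\big(1+(K(q)+K(\eta))R_y\big)\,\En_{P_y}[f].
\]
As $K(q)\le k(q)=\eta/\varepsilon$ and $K(\eta)\to0$, all $P_y$ satisfy $\PhiSI\beta$ with $\beta=(1+o(1))/\varepsilon$.

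\medskip\noindent
\textbf{The constant $\bar L$.}
Differentiating $\E_{P_y}[f]$ in $y$ gives
\[
\big|\E_{P_y}[fs_y]\big|=\big|(1-\eta)\,q'\,(\E_{U_+}[f]-\E_{U_-}[f])+\eta'\,(\E_U[f]-\E_{B_y}[f])\big|
\le(\delta+O(\varepsilon))\,\osc(f).
\]
By \eqref{eq:osc}, \Exc{} holds with $\bar L^2=(\delta^2/k_*+o(1))/\varepsilon$.
Hence $\xi=\beta+\bar L^2$ satisfies $\varepsilon\xi\to1+\delta^2/k_*$.

\medskip\noindent
\textbf{The violation.}
Let $f=z_0$ on $(-\infty,0]$ and $f=z_1$ on $[1,\infty)$, with $\Psi\circ f$ affine on $[0,1]$.
This is a test function.
The density of $\mu$ on $(0,1)$ is $\varepsilon\bar k$, and the masses of the two wells tend to $1-q_0$ and $q_0$.
Therefore
\[
\En_\mu[f]=\varepsilon\bar k\,\big(\Psi(z_1)-\Psi(z_0)\big)^2,\qquad \J_\mu[f]\to j_{q_0}(z_0,z_1).
\]
By \eqref{eq:gap}, we can fix $\varepsilon$ such that $2\,\J_\mu[f]>\xi\,\En_\mu[f]$.

Finally, replace $\rho$ by $\N(0,\theta^2)$ and $P_y$ by $P_{y/\theta}$.
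This turns $(\alpha,\bar L)$ into $(\theta^2,\bar L/\theta)$ and leaves $\mu$, $\beta$ and $\xi$ unchanged.
Now $\zeta\le\operatorname{tr}\Sigma=\xi+\theta^2$.
For small $\theta>0$ the test function $\psi(x,y)=f(x)$ therefore also violates $\PhiSI\zeta$ for $\nu$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:mgf}}\label{sec:prf-mgf}

\begin{proof}
Work under $P_y$, and put $m=\E[f]$ and $v=\E[fs_y]$.
In view of $\PhiSI\beta$, it is enough to show that $\Phi''(m)\|v\|^2\le2\bar L^2\,\J[f]$.
The concave function $\Phi''(m)/\Phi''$ lies below a supporting line $\omega(t)=1+c(t-m)$, which is then positive on $\calS$.

If $c\ne0$, the function $\Phi-c^{-2}\Phi''(m)\,\omega\log\omega$ has second derivative $\Phi''-\Phi''(m)/\omega\ge0$.
Apply Jensen's inequality to it, and then apply \eqref{eq:ent} to $\omega(f)$, which has mean $1$ and satisfies $\E[\omega(f)s_y]=cv$:
\[
\J[f]\ge\frac{\Phi''(m)}{c^2}\,\ent[\omega(f)]\ge\frac{\Phi''(m)\,\|v\|^2}{2\bar L^2}.
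\]
If $c=0$, then $\Phi''\ge\Phi''(m)$, so $2\,\J[f]\ge\Phi''(m)\,\var[f]$.
Expanding \MGF{} to second order at $u=0$ gives \Var{}, and \eqref{eq:var} finishes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Andrieu and Power(2026)]{AP}
C.~Andrieu and S.~Power.
A direct approach to transferring Poincar\'e inequalities from diffusions to Markov chains.
arXiv:2612.42881, 2026.

\bibitem[Bakry et~al.(2014)]{BGL}
D.~Bakry, I.~Gentil, and M.~Ledoux.
\emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem[Blower and Bolley(2006)]{BB}
G.~Blower and F.~Bolley.
Concentration of measure on product spaces with applications to Markov processes.
\emph{Studia Math.}, 175:47--72, 2006.

\bibitem[Bobkov and G\"otze(1999)]{BG}
S.~G. Bobkov and F.~G\"otze.
Exponential integrability and transportation cost related to logarithmic Sobolev inequalities.
\emph{J. Funct. Anal.}, 163:1--28, 1999.

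\bibitem[Chafa\"{\i}(2004)]{Cha}
D.~Chafa\"{\i}.
Entropies, convexity, and functional inequalities.
\emph{J. Math. Kyoto Univ.}, 44:325--363, 2004.

\bibitem[Grunewald et~al.(2009)]{GOVW}
N.~Grunewald, F.~Otto, C.~Villani, and M.~G. Westdickenberg.
A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 45:302--351, 2009.

\bibitem[Kumar et~al.(2026)]{KSTZ}
S.~Kumar, P.~Sarkar, K.~Tian, and Y.~Zhu.
Posterior sampling in Gaussian mixture models beyond the clusterability threshold.
arXiv:2612.29319, 2026.

\bibitem[Kuwada(2010)]{Kuw}
K.~Kuwada.
Duality on gradient estimates and Wasserstein controls.
\emph{J. Funct. Anal.}, 258:3758--3774, 2010.

\bibitem[Leli\`evre(2009)]{Lel}
T.~Leli\`evre.
A general two-scale criteria for logarithmic Sobolev inequalities.
\emph{J. Funct. Anal.}, 256:2211--2221, 2009.

\bibitem[M\"unch(2023)]{Mun}
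F.~M\"unch.
Ollivier curvature, isoperimetry, concentration, and log-Sobolev inequality.
arXiv:2309.06493, 2023.

\bibitem[Otto and Reznikoff(2007)]{OR}
F.~Otto and M.~G. Reznikoff.
A new criterion for the logarithmic Sobolev inequality and two applications.
\emph{J. Funct. Anal.}, 243:121--157, 2007.

\bibitem[Srinivasan(2025)]{Sri}
V.~Srinivasan.
Two-scale criteria for Poincar\'e and log-Sobolev inequalities with applications to Markov chain Monte Carlo.
arXiv:2509.15410, 2025.

\end{thebibliography}

\appendix
\section{Standard facts used in the main text}\label{app}

\paragraph{Classes of test functions}
Let $f$ be a test function with values in a compact interval $I\subset\calS$, and let $c\in I$.
Take mollifiers $\varphi_n$, and cut-offs $\chi_n=\chi(\cdot/n)$ with $\chi\in C_c^\infty$, $0\le\chi\le1$ and $\chi=1$ near the origin.
The functions $f_n=c+\chi_n\,(f*\varphi_n-c)$ take values in $I$ and have uniformly bounded gradients, and $f_n\to f$ and $\nabla f_n\to\nabla f$ almost everywhere.
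Our measures have densities, so by dominated convergence it is enough to check $\Phi\mathsf{SI}$, \Exc{} and \ExcPhi{} on test functions that are a constant plus an element of $C_c^\infty$.
The constant affects neither $\mathsf{PI}$ nor \Exc{}, which therefore agree with their formulations on $C_c^\infty$.
For $\Phi(t)=t\log t$, we get $\LSI\gamma$ by applying $\PhiSI\gamma$ to $g^2+1/n$, and the converse by applying $\LSI\gamma$ to $\chi_n\sqrt f$ for smooth $f$.
Allowing $\calS$ to contain an endpoint changes nothing: for an interior point $c$, replacing $f$ by $(1-1/n)f+c/n$ does not increase $\En_\pi[f]$, by concavity of $1/\Phi''$, and $\J_\pi$ passes to the limit.

\paragraph{Gaussian and uniform measures}
This is the Bakry--\'Emery argument \citep[see][]{Cha}, and it is needed only for the examples and counterexamples.
Let $\pi=\N(0,\mathrm I)$, let $(T_t)$ be the Ornstein--Uhlenbeck semigroup, and let $f$ be a smooth test function that is constant outside a compact set.
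Integration by parts gives $-\frac{\rmd}{\rmd t}\E_\pi[\Phi(T_tf)]=\En_\pi[T_tf]$.
The identity $\nabla T_tf=e^{-t}T_t\nabla f$, inequality \eqref{eq:cs} and the invariance of $\pi$ give $\En_\pi[T_tf]\le e^{-2t}\En_\pi[f]$.
Integrating over $t\ge0$ shows that $\pi$ satisfies $\PhiSI1$ for every admissible $\Phi$.
By the chain rule, $\N(m,\sigma^2\mathrm I)$ satisfies $\PhiSI{\sigma^2}$.
Likewise the uniform measure on a unit interval satisfies $\PhiSI1$, since up to translation it is the image of $\N(0,1)$ under the Gaussian distribution function, which is $1$-Lipschitz.

\end{document}
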